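# Minimax Experiments with Few Switches under an Arbitrary Baseline

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. We determine the minimax error for comparing two arms in $T$ rounds with at most $S$ switches, when outcomes share an arbitrarily dependent baseline with $p$ bounded moments. The rate is tight up to universal constants for all $1\le S<T$ and $2\le p\le\infty$.

   **Context:** Block randomization gives mean squared error of order $1/S$. For regret minimization, Gan (2026) showed that each switch can supply a factor $\log^2$ more information than blocking extracts. In our problem the gain grows with $p$ and reaches $\log^3$. Linear estimators with non-adaptive designs cannot exceed $\log^2$.

2. For $p=2$ we find the exact leading constant, which is $\pi^2$, and show that adaptive designs give no advantage at any sample size.

   **Context:** The result is uniform in $S$ and includes experiments with a single switch. We do not determine the constant for $p>2$.

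3. We determine the minimax simple regret of best-arm identification with $K$ arms and $S\ge12K$ switches.

   **Context:** The upper and lower bounds agree in $K$, $S$, $T$ and $p$, including all logarithmic factors.

## Abstract

Frequent re-randomization protects an experiment against time trends, but many systems allow the treatment to change only a few times. We ask how accurately two arms can be compared in $T$ rounds with $S$ switches when a latent baseline is added to every outcome. The baseline may have any trend and any dependence. We assume only that each of its values has $L_p$ norm at most $\sigma$. With $\Lambda=\log(eT/S)$, we prove that the minimax mean squared error over all adaptive designs and all estimators is
$$\Theta\!\left(\frac{\sigma^2}{S\,\Lambda^2\min\{p,\Lambda\}}\right).$$
Higher moments therefore improve the rate until $p$ reaches $\Lambda$. The upper bound turns each switch into about $\Lambda$ randomized comparisons of upper quantiles, one per time scale. For $p=2$, the minimax error is $(1+o(1))\pi^2\sigma^2/(S\Lambda^2)$. We also obtain the optimal trade-off between time and switches for best-arm identification.

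## 1 Introduction

A switchback experiment applies different treatments to one system at different times. Its outcomes contain the treatment effect together with a baseline that the experimenter does not observe, such as demand in a marketplace or the underlying health of a patient. If the treatment is re-randomized in every round, the mean squared error is of order $1/T$ regardless of the dependence in the baseline.

Often this is not possible. A change of treatment may require reconfiguring a production line or changing a medication, while measurements remain cheap. The usual response is to randomize $S$ long blocks and compare block averages. In the worst case the error is then of order $1/S$, however many measurements are taken. One can do better by fitting a time-series model, but the guarantee then depends on that model.

We study what the extra measurements are worth when no model of the baseline is available. The answer depends on the baseline's tails. With a single switch, the best root mean squared error is asymptotically $\pi\sigma/\log T$ under a second-moment bound. It is of order $\sigma/\log^{3/2}T$ when the baseline is bounded.

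**Contributions.** We reduce the experiment to a randomized trial with about $S\Lambda$ units (Lemma 3.4). Algorithm 1 chooses the outcomes of this trial so that they are small for every admissible baseline. It is minimax optimal up to constants (Theorem 4.3). Theorem 4.4 gives the exact constant for $p=2$, Proposition 4.5 shows the limit of linear estimators, and Theorem 4.6 treats $K$ arms.

## 2 Related Works

### 2.1 Switchback Experiments

Wu (1981) proved minimax properties of randomized designs, and Bickel and Herzberg (1979) studied designs that are robust to autocorrelation. Bojinov et al. (2023) found minimax switchback designs within a regular class, for the Horvitz–Thompson estimator and bounded potential outcomes. Hu and Wager (2022) treated geometrically mixing carryover, and Xiong et al. (2024) used earlier data to choose a design.

These switchback papers allow carryover or time-varying effects. We assume a constant, immediate effect and limit the number of switches. Within that model we optimize over all designs and all estimators.

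### 2.2 Bandits with Switching Costs

Rewards with an arbitrary action-independent term appear in Greenewald et al. (2017) and Krishnamurthy et al. (2018), where the agent may randomize in every round. For adversarial bandits with limited switching, blocking was analyzed by Arora et al. (2012) and Altschuler and Talwar (2018).

Two papers are closest to ours. Dekel et al. (2014) hid a constant gap under a multi-scale random walk. For bounded losses, their argument limits the information per switch to order $\log^3T$. Our general lower bound uses their walk, with restarts and compactly supported increments.

Gan (2026) proved that the minimax regret with unit switching costs has order $K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)$ for $K\le T$. That algorithm switches at random times and gives more weight to observations near a switch. Our estimator for Theorem 4.4 uses the same principle, with weights that attain the exact constant. Algorithm 1 is nonlinear and gains a further factor $\min\{p,\Lambda\}$.

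### 2.3 Multi-Scale Arguments

Drucker (2013) and Qiao and Valiant (2019) used the fact that local averages of a bounded sequence change little at a typical scale. We use this fact for small $p$ and prove a stronger statement for averages of upper quantiles.

The factor $1/\pi$ is familiar from the factorization norm of the triangular matrix of ones (Mathias, 1993). A gap of $\sqrt{\log}$ between mean-square and uniform bounds also occurs in the small-ball problem for the Brownian sheet (Talagrand, 1994) and in private continual counting (Bairaktari and Larsen, 2026). These are analogues of our case $S=1$, $p=\infty$. Our proofs do not use them.

## 3 Problem Setting

### 3.1 Notation

For a random variable $X$, let $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, with the essential supremum when $p=\infty$. For a vector $y$ and an interval $I$, let $y_I$ be the restriction of $y$ to $I$. If $4$ divides $|I|$, the quarters of $I$ from left to right are $I_1,\dots,I_4$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. Throughout, $1\le S<T$ and
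$$\Lambda=\log(eT/S).$$

### 3.2 Switch-Limited Experiments

**Definition 3.1 (Switch-Limited Experiment).** There are $K\ge2$ arms with unknown values $\theta\in\mathbb R^K$. Before the experiment, the environment draws a baseline $b\in\mathbb R^T$, independently of the agent's internal randomness. In each round $t=1,\dots,T$:

1. The agent chooses $A_t\in\{1,\dots,K\}$ using its past observations and internal randomness.
2. The agent observes $Y_t=\theta_{A_t}+b_t$.

On every history, the number of $t<T$ with $A_{t+1}\ne A_t$ must be at most $S$.

### 3.3 Assumptions

**Assumption 3.2 (Bounded Moments).** For a known $p\in[2,\infty]$, we have $\|b_t\|_p\le\sigma$ for every $t$.

The baseline need not be centered, stationary, mixing or smooth. Measurement noise is included in $b$. The case $p=\infty$ covers every deterministic sequence in $[-\sigma,\sigma]^T$.

### 3.4 Risk

For $K=2$, the agent outputs an estimate $\hat\tau$ of $\tau=\theta_2-\theta_1$. For best-arm identification, it outputs an arm $\hat A$. Define
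$$\mathrm{MSE}_p(T,S)=\inf\sup\mathbb E(\hat\tau-\tau)^2,\qquad \mathrm{SR}_p(K,T,S)=\inf\sup\mathbb E\big[\max_k\theta_k-\theta_{\hat A}\big].$$
The infima are over agents. The suprema are over $\theta$ and over laws of $b$ that satisfy Assumption 3.2.

### 3.5 Connecting Arbitrary Baselines With Gaussian Baselines

For $K=2$, encode the actions by $a_t=\mathbb I[A_t=2]$. When $p=2$, the minimax risk has an exact description under any constraint on $a$.

**Lemma 3.3 (Gaussian Baselines Are Least Favorable).** Let $p=2$. Suppose the action sequence must belong to a set $\mathcal A\subseteq\{0,1\}^T$ that contains a non-constant sequence. Let
$$\mathcal W=\{w\in\mathbb R^T:\ w^\top\mathbf 1=0\text{ and }w^\top a=1\text{ for some }a\in\mathcal A\}.$$
The minimax mean squared error over all adaptive agents equals
$$\max_{\Sigma\succeq0,\ \max_t\Sigma_{tt}\le\sigma^2}\ \ \min_{w\in\mathcal W}\ w^\top\Sigma w.$$
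Non-adaptive randomized designs with linear estimators come arbitrarily close to this value.

*Proof.* See Appendix A.1.

### 3.6 Reduction to a Randomized Trial

Let $K=2$ and $h=\lfloor\log_4((T-1)/S)\rfloor$, and suppose $h\ge1$. Split the first $S4^h$ rounds into $S$ blocks of length $4^h$. Independently draw a uniform round $U_s$ in each block $s$. Start with arm 1 and change arm immediately after each $U_s$. The direction of switch $s$ is $\zeta_s=(-1)^{s-1}$.

Repeatedly taking the quarter that contains $U_s$ gives nested intervals
$$I^{s,1}\supset\dots\supset I^{s,h},$$
where $I^{s,1}$ is the block and $|I^{s,h}|=4$. Number the pairs $(s,j)$ lexicographically by $i=1,\dots,n$, where $n=Sh$.

Let $Q$ be a statistic that satisfies $Q(y+x\mathbf 1)=Q(y)+x$. For $i=(s,j)$ and $I=I^{s,j}$, let $d_i$ be the index of the quarter of $I$ containing $U_s$, and set
$$O_i=\zeta_s\big(Q(Y_{I_3})-Q(Y_{I_1})\big),\qquad D_i=\zeta_s\big(Q(b_{I_3})-Q(b_{I_1})\big).\tag{1}$$

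**Lemma 3.4 (Randomized Trial Reduction).** The $d_i$ are i.i.d. uniform on $\{1,2,3,4\}$ and independent of $b$. Each $D_i$ is a function of $(b,d_1,\dots,d_{i-1})$. Moreover,
$$O_i=D_i+\tau\ \text{ if }d_i=2,\qquad O_i=D_i\ \text{ if }d_i=4.$$

*Proof.* See Appendix A.2.

Each $i$ thus acts as a unit in a randomized trial. Its untreated outcome $D_i$ is fixed before $d_i$ assigns it to treatment, to control, or to neither. One switch creates $h$ such units. It remains to choose $Q$ so that the $D_i$ are small.

## 4 Quantile Algorithm for Switch-Limited Experiments

Let $q=\min\{p,h\}$. If $q<4$, take $Q$ to be the sample mean. If $q\ge4$, let $m=2^q$. For a vector with sorted entries $y_{(1)}\ge\dots\ge y_{(N)}$, take
$$Q(y)=\frac1{\log(m/2)}\int_{1/m}^{1/2}y_{(\lceil uN\rceil)}\,\frac{du}{u}.\tag{2}$$
This statistic averages upper quantiles on a logarithmic scale. More moments allow it to reach further into the tail.

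---

**Algorithm 1: Multi-Scale Quantile Comparison**

**Inputs:** $T$, $S$ and $p$, with $h\ge1$.

1. Run the design of Section 3.6 and compute $(d_i,O_i)$ for $i\le n$.
2. If fewer than $n/8$ indices have $d_i=2$, return $Y_{U_1+1}-Y_{U_1}$.
3. Otherwise, with $\psi(x)=\operatorname{sign}(x)\sqrt{|x|}$, return the unique root of
$$G(x)=\sum_{i:\,d_i=2}\psi(O_i-x)-\sum_{i:\,d_i=4}\psi(O_i).$$

---

The design is non-adaptive, and the algorithm does not need $\sigma$. Step 3 inverts a randomization statistic, in the manner of Hodges and Lehmann (1963).

### 4.1 Error of the Trial

Write $\bar D=\frac1n\sum_i|D_i|$. The square-root score makes the error depend on this mean absolute value, so a few large $D_i$ do little harm.

**Lemma 4.1 (Square-Root Score).** Under Assumption 3.2, Algorithm 1 satisfies
$$\mathbb E(\hat\tau-\tau)^2\le \frac{C\,\mathbb E\bar D^2}{n}+4\sigma^2e^{-n/32}.$$

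*Proof.* See Appendix A.3.

**Lemma 4.2 (Stability of Upper Quantiles).** Under Assumption 3.2,
$$\mathbb E\bar D^2\le \frac{C\sigma^2}{hq}.$$

*Proof.* See Appendix A.4.

Lemma 4.2 is the main technical step. Whenever two quarters have different upper quantiles, a concave functional of the empirical distribution decreases on average. The moment assumption limits the total decrease along the path to $U_s$.

### 4.2 Risk Bound

**Theorem 4.3.** For all $1\le S<T$ and $2\le p\le\infty$,
$$\mathrm{MSE}_p(T,S)\asymp\frac{\sigma^2}{S\,\Lambda^2\min\{p,\Lambda\}}.$$
Algorithm 1 attains this rate whenever $h\ge1$.

*Proof.* See Appendix A.5.

The factor $S\Lambda$ counts the units in the trial. A second factor $\Lambda$ arises because the baseline must divide its variation among $\Lambda$ scales. The last factor is the gain from the tails. A baseline that fluctuates at every scale has rounds where the fluctuations add up, and a bound on high moments forces each fluctuation to be smaller.

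The upper-bound proof does not use the order of the blocks or the directions of the switches. It therefore also covers a staggered rollout in which $S$ separate units are each observed for $4^h+1$ periods and treated once, irreversibly.

### 4.3 Exact Constant and Linear Estimators

**Theorem 4.4.** As $T/S\to\infty$, uniformly in $S\ge1$,
$$\mathrm{MSE}_2(T,S)=\left(1+O\!\left(\frac{\log\Lambda}{\Lambda}\right)\right)\frac{\pi^2\sigma^2}{S\Lambda^2}.$$

*Proof.* See Appendix A.6.

The estimator is a tapered discrete Hilbert transform evaluated at the switch times. The matching baseline is a Gaussian process with a $1/f$ spectrum.

**Proposition 4.5.** Suppose the actions and a weight vector $w$ are drawn before the experiment, and $\hat\tau=w^\top Y$. Even for $p=\infty$, the worst-case mean squared error is at least $2\pi\sigma^2/(S(\Lambda+C)^2)$.

*Proof.* See Appendix A.7.

This class includes differences of means, fixed kernel weights, and generalized least squares with any fixed working covariance. For bounded baselines, all of these lose a factor of order $\Lambda$ against Algorithm 1.

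### 4.4 Best-Arm Identification

**Theorem 4.6.** For all $K\ge2$, $12K\le S<T$ and $2\le p\le\infty$,
$$\mathrm{SR}_p(K,T,S)\asymp\frac{\sigma}{\Lambda}\sqrt{\frac{K}{S\min\{p,\Lambda\}}}.$$

*Proof.* See Appendix A.8.

Fix a target simple regret $\varepsilon$, and suppose $\kappa=\sigma^2K/(S\varepsilon^2)$ exceeds a large constant. The necessary and sufficient number of rounds is then
$$T=S\exp\!\Big(\Theta\big(\max\{\kappa^{1/3},\sqrt{\kappa/p}\}\big)\Big).$$
In particular, $12K$ switches suffice for any accuracy if the experiment runs long enough.

## 5 Conclusion and Future Work

We characterized the accuracy of switch-limited experiments under an arbitrarily dependent baseline. In terms of minimax risk, one switch is worth about $\Lambda^2\min\{p,\Lambda\}$ independent observations of variance $\sigma^2$. For $p=2$, it is worth asymptotically $\Lambda^2/\pi^2$ of them.

### 5.1 Future Work

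The leading constant for $p>2$ remains open, and we have not optimized the constants in Lemma 4.2. Theorem 4.6 leaves out budgets below $12K$. Our model also excludes carryover and time-varying effects, which would limit the range of usable time scales.

## A Proofs

### A.1 Proof of Lemma 3.3

*Upper bound.* Draw $(a,w)$ from a finitely supported law on pairs with $a\in\mathcal A$, $w^\top\mathbf 1=0$ and $w^\top a=1$. Play $a$ and return $w^\top Y$. The error is $w^\top b$, so the risk is $\langle\mathbb E\,ww^\top,\mathbb E\,bb^\top\rangle$.

The first matrix ranges over the convex hull of $\{ww^\top:w\in\mathcal W\}$. The second ranges over the compact convex set of matrices $\Sigma$ in the statement. Theorem B.1 gives the claimed value.

*Lower bound.* First take $\Sigma\succ0$. Draw $b\sim\mathcal N(0,\Sigma)$ and $\theta\sim\mathcal N(0,\eta^{-1}\mathrm{Id})$ independently, and fix the agent's internal randomness. The actions are then a function $a(y)$ of the outcomes, with $a_t$ depending only on $y_1,\dots,y_{t-1}$.

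Let $X_a$ have columns $\mathbf 1-a$ and $a$. Multiplying the successive conditional densities shows that the density of $Y$ at $y$, given $\theta$, is the $\mathcal N(0,\Sigma)$ density at $y-X_{a(y)}\theta$. The posterior of $\theta$ is therefore Gaussian. With $v=(-1,1)^\top$, the posterior variance of $\tau$ is
$$v^\top\big(X_a^\top\Sigma^{-1}X_a+\eta\,\mathrm{Id}\big)^{-1}v,\qquad a=a(Y).$$
The Bayes risk is at least the minimum of this expression over the finite set $\mathcal A$.

Let $\eta\to0$. For constant $a$, the expression diverges. Otherwise it tends to
$$v^\top(X_a^\top\Sigma^{-1}X_a)^{-1}v=\min\{w^\top\Sigma w:X_a^\top w=v\},$$
where the equality follows by Lagrange multipliers. The constraint says exactly that $w^\top\mathbf 1=0$ and $w^\top a=1$.

For singular $\Sigma$, apply this argument to $(1-\delta)\Sigma+\delta\sigma^2\mathrm{Id}$ and let $\delta\to0$. ∎

### A.2 Proof of Lemma 3.4

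Up to a shift by one, the $d_i$ are the base-4 digits of independent uniform positions. The interval $I^{s,j}$ is determined by the first $j-1$ digits in block $s$. This proves the first two claims.

If $d_i=4$, then $I_1$ and $I_3$ both precede the switch in their block. They use the same arm, whose value cancels in (1). If $d_i=2$, then $I_1$ precedes the switch and $I_3$ follows it. Their arm values differ by $\zeta_s\tau$, so $O_i=D_i+\zeta_s^2\tau=D_i+\tau$. ∎

### A.3 Proof of Lemma 4.1

Let $N=|\{i:d_i=2\}|$. Hoeffding's inequality gives $\mathbb P(N<n/8)\le e^{-n/32}$. Round $U_1+1$ exists because $S4^h\le T-1$, and it uses arm 2. The error in Step 2 is therefore $b_{U_1+1}-b_{U_1}$. Given the digits, its second moment is at most $4\sigma^2$. This accounts for the second term of the bound.

Now suppose $N\ge n/8$. The function $G$ is continuous and strictly decreasing from $+\infty$ to $-\infty$, so it has a unique root $\hat\tau$. Let $e=|\hat\tau-\tau|$, and assume $e>0$. Since $\psi'(x)=1/(2\sqrt{|x|})$,
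$$|\psi(D\pm e)-\psi(D)|\ge\frac{e}{2\sqrt{|D|+e}}.$$
All terms of $G(\tau)-G(\hat\tau)$ have the same sign. By Lemma 3.4 and Jensen's inequality,
$$|G(\tau)|\ge\sum_{i:\,d_i=2}\frac{e}{2\sqrt{|D_i|+e}}\ge\frac{Ne}{2\sqrt{n\bar D/N+e}}\ge\frac{ne}{16\sqrt{8\bar D+e}}.$$
Put $Z=16|G(\tau)|/n$. Then $e^2\le8\bar DZ^2+eZ^2$. Using $eZ^2\le(e^2+Z^4)/2$, we obtain
$$e^2\le16\bar DZ^2+Z^4.\tag{3}$$

By Lemma 3.4,
$$G(\tau)=\sum_i\big(\mathbb I[d_i=2]-\mathbb I[d_i=4]\big)\psi(D_i)$$
is a sum of martingale differences. Their squares sum to at most $n\bar D$. Theorem B.2(b) gives $\mathbb EZ^4\le C\,\mathbb E\bar D^2/n^2$. Cauchy–Schwarz then gives $\mathbb E[\bar DZ^2]\le C\,\mathbb E\bar D^2/n$. Substituting in (3) completes the proof. ∎

### A.4 Proof of Lemma 4.2

By Minkowski's inequality, it suffices to show for a single block that
$$\Big\|\sum_{j=1}^h|D_j|\Big\|_2\le C\sigma\sqrt{h/q}.\tag{4}$$
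We drop the block index and write $I^1\supset\dots\supset I^h\supset I^{h+1}=\{U\}$. Given $b$, each interval is a uniformly chosen quarter of the previous one. For any function $f$, the averages of $f(b_t)$ over $I^j$ therefore form a martingale that ends at $f(b_U)$.

**The case $q<4$.** Let $\mu(I)$ be the mean of $b_I$. We have
$$(\mu(I_3)-\mu(I_1))^2\le8\cdot\frac14\sum_{k=1}^4(\mu(I_k)-\mu(I))^2.$$
Orthogonality of martingale increments gives $\sum_j\mathbb ED_j^2\le8\,\mathbb Eb_U^2\le8\sigma^2$. Cauchy–Schwarz yields (4).

**The case $q\ge4$.** Put $r=q/2\ge2$, so that $m=4^r$. Note that $\log(m/2)\ge q/2$ and $\log(1+m)\le q$. For an interval $I$, define
$$F_I(x)=\frac{|\{t\in I:b_t>x\}|}{|I|},\qquad W_I=8\Big(\frac1{|I|}\sum_{t\in I}|b_t|^r\Big)^{1/r},$$
$$\Psi(I)=\int_{\mathbb R}\Big[\log\big(1+mF_I(x)\big)-F_I(x)\log(1+m)\Big]dx,\qquad\Gamma_I=\Psi(I)-\frac14\sum_{k=1}^4\Psi(I_k).$$
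Concavity of the logarithm gives $\Psi(I)\ge0$ and $\Gamma_I\ge0$.

*Step 1: bound the potential.* Write $W=W_I$. If $W=0$, then $b_I=0$ and Steps 1 and 2 are trivial, so assume $W>0$.

On $[-W,W]$, the integrand of $\Psi(I)$ is at most $q$. For $x>W$, Markov's inequality bounds it by $mF_I(x)\le(W/x)^r$. For $x<-W$, it is at most $q(1-F_I(x))\le q(W/|x|)^r$. Integrating and using $r\ge2$ gives
$$\Psi(I)\le4qW_I.\tag{5}$$

*Step 2: bound one comparison.* Let $\operatorname{cl}(u)$ be the projection of $u$ onto $[1/m,1/2]$. The $\lceil u|J|\rceil$-th largest entry of $b_J$ exceeds $x$ exactly when $F_J(x)\ge u$. By (2) and Fubini's theorem,
$$Q(b_{I_3})-Q(b_{I_1})=\frac1{\log(m/2)}\int_{\mathbb R}\big[\log\operatorname{cl}(F_{I_3}(x))-\log\operatorname{cl}(F_{I_1}(x))\big]dx.\tag{6}$$
In each quarter, the fraction of entries with $|b_t|>W$ is at most $4\cdot8^{-r}\le1/m$. Both projections therefore equal $1/m$ for $x>W$, and both equal $1/2$ for $x<-W$. The integrand of (6) vanishes outside $[-W,W]$.

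Set $z_k(x)=1+mF_{I_k}(x)$ and $\Delta(x)=\log(z_3(x)/z_1(x))$. Almost everywhere, the derivative of $\log\operatorname{cl}(u)$ lies between $0$ and $2m/(1+mu)$. Hence the integrand of (6) has absolute value at most $2|\Delta(x)|$.

Next, $\Gamma_I=\int\gamma(x)\,dx$, where
$$\gamma=\log\Big(\frac14\sum_kz_k\Big)-\frac14\sum_k\log z_k\ \ge\ \frac12\log\frac{z_1+z_3}{2\sqrt{z_1z_3}}=\frac12\log\cosh\frac\Delta2.$$
The inequality is Jensen's inequality, applied after replacing $z_1$ and $z_3$ by their mean.

Let $0<\delta\le1$. We have $\log\cosh\delta\ge\delta^2/4$, so convexity gives $\log\cosh v\ge v\delta/4$ for $v\ge\delta$. It follows that $|\Delta|\le2\delta+16\gamma/\delta$. Substituting in (6),
$$|Q(b_{I_3})-Q(b_{I_1})|\le\frac{16\,\delta\,W_I+64\,\Gamma_I/\delta}{q}.\tag{7}$$

*Step 3: sum over scales.* Let $W^*=\max_{j\le h}W_{I^j}$ and $V=\sum_{j\le h}\Gamma_{I^j}$. Apply Theorem B.2(a) to the martingale of averages of $|b_t|^r$. Since $2r=q\le p$,
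$$\mathbb E(W^*/8)^q\le4\,\mathbb E|b_U|^q\le4\sigma^q.$$
Therefore $\|W^*\|_2\le\|W^*\|_q\le12\sigma$.

Condition on $b$. Telescoping and $\Psi\ge0$ give
$$\mathbb E\Big[\sum_{l=j}^h\Gamma_{I^l}\,\Big|\,b,I^j\Big]\le\Psi(I^j).$$
Using $V^2\le2\sum_j\Gamma_{I^j}\sum_{l\ge j}\Gamma_{I^l}$ and then (5),
$$\mathbb E[V^2\mid b]\le2\,\mathbb E\Big[\sum_j\Gamma_{I^j}\Psi(I^j)\,\Big|\,b\Big]\le8q\,\mathbb E[VW^*\mid b].$$
These conditional expectations are finite sums, so Cauchy–Schwarz gives $\mathbb E[V^2\mid b]\le64q^2\,\mathbb E[(W^*)^2\mid b]$. Thus $\|V\|_2\le96q\sigma$.

Summing (7) over the scales now gives
$$\Big\|\sum_j|D_j|\Big\|_2\le C\sigma\Big(\frac{\delta h}q+\frac1\delta\Big).$$
The choice $\delta=\sqrt{q/h}\le1$ proves (4). ∎

### A.5 Proof of Theorem 4.3

*Upper bound.* Suppose $h\ge1$, so that $h\asymp\Lambda$. We have $e^{-n/32}\le C/n^3\le C/(Sh^2q)$. Lemmas 4.1 and 4.2 therefore bound the risk by $C\sigma^2/(Sh^2q)$.

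If $h=0$, then $T\le4S$ and $\Lambda\le3$. Use $\lceil S/2\rceil$ consecutive pairs of rounds. In each pair, play the two arms in an independent random order. Afterwards, keep the last arm. The pairs need at most $S$ switches and at most $S+1\le T$ rounds. Average the observed differences between arm 2 and arm 1. Their errors are uncorrelated and have second moments at most $4\sigma^2$, so the risk is at most $8\sigma^2/S$.

The lower bound follows from the next lemma, which we also use for Theorem 4.6.

**Lemma A.1 (Testing Lower Bound).** Let $K\ge2$ and $K\le2S$. There are a baseline law satisfying Assumption 3.2 and a gap
$$\varepsilon\ge\frac{c\,\sigma}{\Lambda}\sqrt{\frac{K}{S\min\{p,\Lambda\}}}$$
with the following property. If a uniformly random arm $\chi$ has value $\varepsilon$ and all other arms have value $0$, then every agent has $\mathbb P(\hat A\ne\chi)\ge1/4$.

*Proof.* We adapt the multi-scale random walk of Dekel et al. (2014). Let $H=\lceil\log_2(T/S)\rceil+1\le2\Lambda$, and let $2^{v(t)}$ be the largest power of two dividing $t$. Set $\rho(t)=0$ if $v(t)\ge H-1$, and $\rho(t)=t-2^{v(t)}$ otherwise.

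Define $b_0=0$ and $b_t=b_{\rho(t)}+\xi_t$. The $\xi_t$ are i.i.d. with density
$$f(x)=\frac1\beta\cos^2\!\Big(\frac{\pi x}{2\beta}\Big)\ \text{ on }[-\beta,\beta],\qquad\beta=\frac{\sigma}{\sqrt{H\min\{p,H\}}}.$$
Each application of $\rho$ either reaches $0$ or increases $v$, so $b_t$ is a sum of at most $H$ increments. The increments are symmetric and bounded by $\beta$. Conditioning on their absolute values and applying Theorem B.2(c) gives $\|b_t\|_p\le\beta\min\{H,\sqrt{pH}\}=\sigma$.

Let $P_0$ be the law of the experiment when $\theta=0$, and let $P_\chi$ be its law when arm $\chi$ has value $\varepsilon$. Put $Y_0=0$ and $A_0=0$, which is not an arm. Under $P_\chi$,
$$Y_t=Y_{\rho(t)}+\varepsilon\big(\mathbb I[A_t=\chi]-\mathbb I[A_{\rho(t)}=\chi]\big)+\xi_t.$$
Call round $t$ informative for $\chi$ if the two indicators differ. Let $N_\chi$ count these rounds.

At most $S+H-1$ rounds have $\rho(t)=0$. Any other round with $A_t\ne A_{\rho(t)}$ requires a switch immediately after some round in $[\rho(t),t-1]$. For each fixed $v(t)\le H-2$, these intervals are disjoint, so there are at most $(H-1)S$ such rounds. Each round is informative for at most two arms. Consequently
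$$\sum_\chi N_\chi\le4HS.\tag{8}$$

In a non-informative round, $P_0$ and $P_\chi$ give $Y_t$ the same conditional law. In an informative round, the Hellinger affinity of the two conditional laws is
$$\int\sqrt{f(x)f(x-\varepsilon)}\,dx\ge1-\frac{\varepsilon^2}2\int\big((\sqrt f\,)'\big)^2=1-\frac{\pi^2\varepsilon^2}{8\beta^2}.$$
Let $M=32HS/K$ and $\varepsilon=\beta/(4\pi\sqrt M)$. This gap has the stated size.

Stop the experiment just before it reveals informative outcome number $\lfloor M\rfloor+1$. Integrating out the observations from last to first shows that the stopped laws have affinity at least $1-M\pi^2\varepsilon^2/(8\beta^2)=1-1/128$. Laws with affinity $\alpha$ have total variation distance at most $\sqrt{2(1-\alpha)}$, which here is $1/8$.

The event $\{\hat A=\chi\}\cup\{N_\chi>M\}$ is determined by the stopped experiment and the agent's internal randomness. Hence
$$P_\chi(\hat A=\chi)\le P_0(\hat A=\chi)+P_0(N_\chi>M)+\tfrac18.$$
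Average over $\chi$. By (8) and Markov's inequality, the success probability is at most $1/K+1/8+1/8\le3/4$. ∎

*Lower bound in Theorem 4.3.* Apply Lemma A.1 with $K=2$ to the agent that selects an arm by the sign of $\hat\tau$. Here $|\tau|=\varepsilon$, and a wrong selection implies $|\hat\tau-\tau|\ge\varepsilon$. The risk is therefore at least $\varepsilon^2/4$. ∎

### A.6 Proof of Theorem 4.4

*Upper bound.* Let $L=\lfloor T/S\rfloor$ be large, and put
$$g=\lceil\log L\rceil,\qquad J=\lfloor L/g\rfloor,\qquad N=L-2J+1,\qquad S'=S-\lfloor S/(g+1)\rfloor.$$
Use $S'$ blocks of length $L$, arranged in consecutive groups of $g$ blocks. The last group may be shorter.

In block $s$, switch once, after a position $U_s$ drawn independently and uniformly from $\{J,\dots,L-J\}$. Within a group, the directions $\zeta_s$ alternate. The first direction in each group is an independent fair sign. Extra switches occur only between groups, and there are at most $\lfloor(S'-1)/g\rfloor\le S-S'$ of them. Keep the last arm in any remaining rounds.

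Define weights summing to one by
$$w_j=\frac1B\cdot\frac{1-(2j-1)/(2J)}{2j-1}\quad(1\le j\le J),\qquad B=\sum_{j=1}^J\frac1{2j-1}-\frac12\ge\frac12\log J.$$
Index rounds relative to their block. The estimator is
$$\hat\tau=\frac1{S'}\sum_s\zeta_s\sum_jw_j\big(Y_{U_s+j}-Y_{U_s+1-j}\big)=\tau+\frac1{S'}\sum_s\zeta_se_s(U_s),$$
where $e_s(u)=\sum_jw_j(b_{u+j}-b_{u+1-j})$.

Extend the baseline of one block by zero. The map $b\mapsto e_s$ is a convolution. By Lemma B.3(a), its Fourier multiplier has modulus
$$2\Big|\sum_jw_j\sin\big((2j-1)\omega/2\big)\Big|\le\frac{\pi}{2B}.$$
Parseval's identity gives
$$\mathbb E\,e_s(U_s)^2\le\frac{\pi^2\sigma^2L}{4B^2N}.$$

Let $\bar e_s=\mathbb E[e_s(U_s)\mid b]$. In the sum of $b_{u+j}-b_{u+1-j}$ over the $N$ possible values of $u$, all but at most $2(2j-1)$ terms cancel. Hence
$$\|\bar e_s\|_2\le\frac{2\sigma}N\sum_j(2j-1)w_j=\frac{\sigma J}{NB}.$$

Different groups contribute uncorrelated errors because of their random signs. Within a group, the variables $e_s(U_s)$ are independent given $b$. The square of the signed sum of their conditional means is at most $g\sum\bar e_s^{\,2}$. Therefore
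$$\mathbb E(\hat\tau-\tau)^2\le\frac{\sigma^2}{4B^2S'}\Big(\frac{\pi^2L}N+\frac{4gJ^2}{N^2}\Big)\le\Big(1+\frac Cg\Big)\frac{\pi^2\sigma^2}{S\log^2J}.$$
Since $\log J=\Lambda-O(\log\Lambda)$, this proves the upper bound.

*Lower bound.* Now let $L=T/S$ and $\phi(\omega)=2|\sin(\omega/2)|+1/L$. Define a covariance matrix by
$$R_{tu}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i(t-u)\omega}}{\phi(\omega)}\,d\omega.$$
Its common diagonal entry $\nu$ satisfies
$$\nu\le\frac1\pi\Big(1+\int_{1/L}^\pi\frac{d\omega}{2\sin(\omega/2)}\Big)\le\frac{1+\log(4L)}\pi.\tag{9}$$

Let $a\in\{0,1\}^T$ have at most $S$ switches. Extend it to a sequence $x$ on $\mathbb Z$ by letting each end decrease linearly to zero over $T$ steps. Then $0\le x\le1$ and $\sum_tx_t^2\le3T$. Apart from at most $S$ unit jumps, each increment of $x$ has size at most $1/T$, and these sizes sum to at most $2$.

Put $E_j=\sum_t(x_{t+j}-x_t)^2$. At most $Sj$ windows of length $j$ contain a unit jump. In every other window the difference is at most $j/T$ in absolute value, and these absolute differences sum to at most $2j$. Thus
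$$E_j\le Sj+2j^2/T,\qquad E_j\le2\sum_tx_t^2\le6T.$$
Apply Lemma B.3(b) and Parseval's identity. Using the first bound for $j\le L$ and the second for $j>L$,
$$\mathcal E:=\frac1{2\pi}\int_{-\pi}^\pi\phi\,|\hat x|^2\,d\omega=\sum_{j\ge1}\frac{4E_j}{\pi(4j^2-1)}+\frac1L\sum_tx_t^2\le\frac{S(\log L+C)}\pi.\tag{10}$$

If $w\in\mathbb R^T$ satisfies $w^\top a=1$, Cauchy–Schwarz in the Fourier domain gives $1\le(w^\top Rw)\,\mathcal E$. Let $\Sigma=\sigma^2R/\nu$, whose diagonal entries equal $\sigma^2$. By (9) and (10),
$$w^\top\Sigma w\ge\frac{\pi^2\sigma^2}{S(\Lambda+C)^2}\qquad\text{for all }w\in\mathcal W.\tag{11}$$
Lemma 3.3 completes the proof. ∎

### A.7 Proof of Proposition 4.5

Because $\theta$ is unrestricted, finite worst-case risk requires $w^\top\mathbf 1=0$ and $w^\top a=1$ almost surely.

Take $X\sim\mathcal N(0,\Sigma/\sigma^2)$, with $\Sigma$ as in (11), and let $b_t=\sigma\operatorname{sign}(X_t)$. By Lemma B.4,
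$$\mathbb E\,bb^\top=\frac{2\sigma^2}\pi\arcsin(\Sigma/\sigma^2),$$
where the arcsine is applied entrywise. The power series of $\arcsin x-x$ has non-negative coefficients and converges on $[-1,1]$. Entrywise powers of a positive semi-definite matrix are positive semi-definite. Hence $\mathbb E\,bb^\top\succeq\frac2\pi\Sigma$, and (11) gives the claim. ∎

### A.8 Proof of Theorem 4.6

Lemma A.1 gives simple regret at least $\varepsilon/4$, which is the lower bound.

For the upper bound, we use median elimination (Even-Dar et al., 2006). Phase $r=0,1,\dots$ has $K_r=\lceil K/2^r\rceil$ active arms, and phases continue while $K_r\ge2$. Put
$$L=\lceil T/S\rceil\ge2,\qquad S_r=\Big\lfloor\frac S{12K}\Big(\frac43\Big)^r\Big\rfloor\ge\frac S{24K}\Big(\frac43\Big)^r.$$

Phase $r$ consists of $K_r$ consecutive slots of $LS_r$ rounds each. Assign the active arms to the slots by a uniformly random permutation. In the slot of arm $k$, estimate $\theta_k-\theta_1$ using the two-arm procedure of Theorem 4.3 with budget $S_r$. If $k=1$, both labels in that procedure refer to arm 1. Keep the $\lceil K_r/2\rceil$ arms with the largest estimates. When one arm remains, stop switching and output it.

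Since $K_r\le2K/2^r$ in every phase, we have $\sum_rK_rS_r\le S/2$. The procedure therefore uses at most $LS/2\le T$ rounds. Allowing one extra switch per slot, it uses at most $\sum_rK_r(S_r+1)\le S$ switches.

For both two-arm procedures in Appendix A.5, the estimation error depends only on the baseline and the randomness within the slot. It does not depend on which arm occupies the slot. Since $L\ge T/S$, each slot error in phase $r$ has expected absolute value at most
$$\epsilon_r=\frac{C\sigma}{\Lambda\sqrt{S_r\min\{p,\Lambda\}}}.$$

Let $k^*$ be a best active arm at the start of phase $r$, and let $e_k$ be the error for arm $k$. Let $\ell_r$ be the decrease in the best active value during the phase. If $k^*$ survives, then $\ell_r=0$. Otherwise every survivor $k$ satisfies
$$\ell_r\le\theta_{k^*}-\theta_k\le e_k-e_{k^*}.$$
Averaging over the survivors shows that in both cases
$$\ell_r\le|e_{k^*}|+\frac2{K_r}\sum_{k\text{ active}}|e_k|.$$
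The slot of $k^*$ is uniform and independent of the slot errors, so $\mathbb E\ell_r\le3\epsilon_r$.

The simple regret equals $\sum_r\ell_r$. The lower bound on $S_r$ makes $\sum_r\epsilon_r$ at most a geometric series with ratio $\sqrt{3/4}$, which gives the stated bound. ∎

## B Auxiliary Theorems and Lemmas

The following results are standard.

**Theorem B.1 (Sion's minimax theorem, bilinear case).** Let $\mathcal X$ and $\mathcal Y$ be non-empty convex subsets of a Euclidean space, with $\mathcal Y$ compact. Then
$$\inf_{x\in\mathcal X}\max_{y\in\mathcal Y}\langle x,y\rangle=\max_{y\in\mathcal Y}\inf_{x\in\mathcal X}\langle x,y\rangle.$$

**Theorem B.2 (Moment inequalities).** Let $M_0,\dots,M_n$ be a martingale.

(a) (Doob) $\mathbb E\max_iM_i^2\le4\,\mathbb EM_n^2$.

(b) (Burkholder) If $M_0=0$, then $\mathbb EM_n^4\le C\,\mathbb E\big(\sum_i(M_i-M_{i-1})^2\big)^2$.

(c) (Khintchine) For independent fair signs $s_i$, real numbers $x_i$ and $2\le p<\infty$, we have $\|\sum_is_ix_i\|_p\le(p\sum_ix_i^2)^{1/2}$.

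**Lemma B.3 (Two Fourier facts).**

(a) For all $J\ge1$ and real $x$,
$$\Big|\sum_{j=1}^J\Big(1-\frac{2j-1}{2J}\Big)\frac{\sin((2j-1)x)}{2j-1}\Big|\le\frac\pi4.$$
The sum is a Fejér mean of $\frac\pi4\operatorname{sign}(\sin x)$, and the Fejér kernel is a probability density.

(b) For all real $\omega$,
$$2|\sin(\omega/2)|=\sum_{j\ge1}\frac{4\,|1-e^{ij\omega}|^2}{\pi(4j^2-1)}.$$
This is a rearrangement of the Fourier series of $|\sin x|$.

**Lemma B.4 (Sheppard's formula).** If $X$ and $X'$ are jointly Gaussian, each standard normal, with correlation $\varrho$, then $\mathbb E[\operatorname{sign}(X)\operatorname{sign}(X')]=\frac2\pi\arcsin\varrho$.
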